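# The worst-case strength of spectral and two-valued bounds for Max k-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anjos and Neto bound the maximum $k$-cut of a weighted graph by summing, over the $k$ classes, a spectral inequality for vectors with two distinct entries. We determine how accurate a bound built from such vectors can be. For nonnegative weights, the strongest one is always within a factor $1-\frac1{2k-1}$ of the optimum, and Kneser graphs show that its worst-case ratio is $1-(\frac12+o(1))/k$ as $k\to\infty$. This halves the loss in the Frieze–Jerrum guarantee. For weights of arbitrary sign, its worst-case ratio, measured above the value of a random cut, is exactly $1/(k-1)$. We also find the asymptotically best $k$-cut guaranteed by fractional chromatic number $f$, when $k,f\to\infty$ with $k/f$ bounded. Finally, for $k=2$ and nonnegative weights, eigenspace distances in a suitably weighted norm give the ratio $0.885$, which exceeds the Goemans–Williamson constant. These bounds involve NP-hard subproblems, and our results concern their accuracy.

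*Keywords:* Max $k$-cut, Spectral bounds, Integrality ratio, Fractional chromatic number, Kneser graphs

## 1. Introduction

Max $k$-Cut asks for a partition of the nodes of an edge-weighted graph into $k$ classes that maximizes the weight of the edges between classes. Anjos and Neto [2] introduced a family of upper bounds for this problem. They encode each class by a vector in $\{r,1\}^n$, estimate a quadratic form on such vectors through their distances to eigenspaces, and add up the $k$ estimates. The best of these bounds is never worse than the Frieze–Jerrum relaxation, and it is often better in their experiments. This leaves two questions. How much of Max $k$-Cut can be seen by looking at one class at a time? Does the improvement over semidefinite programming persist in the worst case?

We study the bound $Z^{\rm bin}_k$ obtained when the spectral estimate is replaced by the exact minimum over $\{r,1\}^n$. It is at least as strong as every bound in [2]. Our main results are as follows.

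- For nonnegative weights, the optimum is at least $(1-\frac1{2k-1})Z^{\rm bin}_k$ (Theorem 4.3). The worst-case ratio is $1-(\frac12+o(1))/k$ as $k\to\infty$ (Corollary 5.3). Assuming the Unique Games Conjecture and P $\neq$ NP, no polynomial-time bound achieves a ratio better than $1-(1-o(1))/k$ [12].
- The same proof determines the asymptotic relation between the maximum $k$-cut and the fractional chromatic number (Theorem 5.2).
- For arbitrary real weights, the optimum exceeds the value of a random cut by at least $1/(k-1)$ times the amount by which $Z^{\rm bin}_k$ does. This factor is best possible for every $k$ (Theorem 6.1).

We then turn to the distances themselves. With the Euclidean norm and the perturbation proposed in [2], their contribution can be negligible, whatever the semidefinite gap. For $k=2$ and nonnegative weights, a change of norm raises the worst-case ratio from $0.878\ldots$ to at least $0.885$.

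Section 2 reviews earlier work and Section 3 introduces $Z_k^{\rm bin}$. Section 4 proves the guarantee for nonnegative weights and Section 5 its asymptotic tightness. Section 6 treats arbitrary weights, Section 7 treats the distances, and Section 8 concludes.

We end this section with notation. Let $G=(V,E)$ be a simple graph with $V=[n]$, edge weights $w_{uv}$, weighted adjacency matrix $W$ and total weight $w[V]$. Let $k\ge2$, and let $mc_k=mc_k(G,W)$ be the maximum weight of a $k$-cut, empty classes being allowed. We view partitions as colourings $V\to[k]$. The diagonal matrix of weighted degrees is $\mathrm{Deg}$. The Kneser graph $K(n,m)$ has the $m$-subsets of $[n]$ as nodes, two of them being adjacent when they are disjoint. The fractional chromatic number of $G$ is at most $f$ exactly when some random independent set contains each node with probability $1/f$. For $K(n,m)$ and $f=n/m$, one can take the $m$-subsets containing a uniformly chosen element.

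## 2. Related work

The Frieze–Jerrum relaxation [9] is
$$Z^{\rm FJ}_k=\max\Big\{\tfrac{k-1}{k}\sum_{uv\in E}w_{uv}(1-X_{uv}) :\ X\succeq0,\ X_{vv}=1,\ X_{uv}\ge-\tfrac1{k-1}\Big\}.$$
For nonnegative weights, $mc_k\ge\alpha_kZ^{\rm FJ}_k$, where $\alpha_2=0.87856\ldots$ [10] and $\alpha_k=1-\frac1k+(2+o(1))\frac{\ln k}{k^2}$ [9]. Values for small $k$ are given in [7]. The constant $\alpha_2$ is the exact integrality ratio [8], and a recent preprint [16] proves that exceeding it is NP-hard. For large $k$, Khot et al. [12] proved asymptotically matching hardness under the Unique Games Conjecture. With weights of both signs, the relaxation can overestimate the advantage over a random cut by a factor of order $\log n$, already for $k=2$ [1].

Bounds from a single eigenvalue are due to van Dam and Sotirov [19] and Nikiforov [15]. Ben-Ameur and Neto [3] added eigenspace distances for $k=2$, and weighted distances were used in binary quadratic programming by Xia et al. [20].

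To state the bound of [2], let $r\ne1$ and let $Q$ be symmetric with nonpositive off-diagonal entries. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $W+Q$, and let $d_l$ be the distance from $\{r,1\}^n$ to the span of the first $l$ eigenvectors. Every $y\in\{r,1\}^n$ satisfies
$$\langle y,(W+Q)y\rangle\ge\lambda_1\|y\|^2+\sum_{l<n}(\lambda_{l+1}-\lambda_l)d_l^2.\tag{1}$$

**Theorem 2.1.** [2] *We have $mc_k\le Sp(Q,r)$, where*
$$2(r-1)^2Sp(Q,r)=(r^2+k-1)\big(2w[V]+\operatorname{tr}Q-n\lambda_1\big)+2(2r+k-2)\sum_{u<v}Q_{uv}-k\sum_{l<n}(\lambda_{l+1}-\lambda_l)d_l^2.$$

The accepted manuscript of [2] prints $2\operatorname{tr}Q$ here. Its proof gives $\operatorname{tr}Q$, as does Proposition 3.1 below.

In graph colouring, relaxations that examine one class at a time are known to be limited by the fractional chromatic number [11]. For $k=2$, cuts of Kneser graphs and their relation to fractional colouring were studied by Poljak and Tuza [17] and Šámal [18]. We know of no earlier sharp result of this kind for large $k$, and of no worst-case analysis of the bounds in [2, 3].

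## 3. A bound from two-valued vectors

Let $S$ be a random subset of $V$ with $\Pr(v\in S)=1/k$ for every $v$, and put $\theta_{uv}=k\Pr(u,v\in S)\in[0,1]$. Define
$$Z^{\rm bin}_k=\max\sum_{uv\in E}w_{uv}(1-\theta_{uv}),\tag{2}$$
where the maximum is over all such distributions. This is a linear program with one variable for each subset of $V$.

**Proposition 3.1.** *For arbitrary real weights, the following hold.*

1. *$mc_k\le Z_k^{\rm bin}\le Z_k^{\rm FJ}$.*
2. *$Z_k^{\rm bin}\le Sp(Q,r)$ for all $Q$ and $r$ as in Theorem 2.1.*
3. *For every $r\ne\pm1$,*
$$2(r-1)^2Z^{\rm bin}_k=\min_{Q\ \mathrm{diagonal}}\Big\{(r^2+k-1)\big(2w[V]+\operatorname{tr}Q\big)-k\min_{y\in\{r,1\}^n}\langle y,(W+Q)y\rangle\Big\}.$$

*Proof.* A uniformly chosen class of a $k$-partition is feasible for (2), and its value is the weight of the cut. For any feasible $S$ with incidence vector $z$, the matrix $X=\frac{k^2}{k-1}\operatorname{Cov}(z)$ has unit diagonal and entries $(k\theta_{uv}-1)/(k-1)$. It is therefore feasible for the Frieze–Jerrum relaxation, with the same value. This proves the first claim.

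Put $y_v=1+(r-1)z_v$. Then
$$k\,\mathbb E y_v^2=r^2+k-1,\qquad k\,\mathbb E y_uy_v=2r+k-2+(r-1)^2\theta_{uv}.$$
Since $Q_{uv}\theta_{uv}\le0$ for $u\neq v$, we obtain
$$k\,\mathbb E\langle y,(W+Q)y\rangle\le(r^2+k-1)\big(2w[V]+\operatorname{tr}Q\big)+2(2r+k-2)\sum_{u<v}Q_{uv}-2(r-1)^2\sum_{uv\in E}w_{uv}(1-\theta_{uv}).$$
Comparing this with $k$ times the expectation of (1) proves the second claim.

For diagonal $Q$ and any $z\in\{0,1\}^n$, expansion gives
$$\frac{(r^2+k-1)(2w[V]+\operatorname{tr}Q)-k\langle y,(W+Q)y\rangle}{2(r-1)^2}=\sum_{uv\in E}w_{uv}(1-kz_uz_v)+\sum_v\pi_v(1-kz_v),$$
where $\pi_v=\big(2\,\mathrm{Deg}_{vv}+(r+1)Q_{vv}\big)/(2(r-1))$. For $r\ne\pm1$, the vector $\pi$ ranges over all of $\mathbb R^n$. Minimizing over $\pi$ the maximum over $z$ of the right-hand side is the dual of (2), which proves the third claim. □

Thus the choice of $r\neq\pm1$, discussed in [2], has no effect once $Q$ is optimized and the minimum over $\{r,1\}^n$ is exact.

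**Remark.** Any quadratic inequality valid on $\{0,1\}^n$ can be summed over the classes of a partition. By taking expectations, the resulting inequality also holds for every feasible $\theta$. The triangle and clique inequalities of [6] arise in this way. Hence $Z^{\rm bin}_k$ is the strongest bound obtainable from any collection of such inequalities.

## 4. Improving on the Frieze–Jerrum guarantee

We draw independent copies of $S$ and label each node by the first copy that contains it. This is the sampling scheme of Broder [5] and of Kleinberg and Tardos [13]. It uses infinitely many labels, and the task is to merge them into $k$ colours. If each node lies in $S$ with probability $p$, it receives label $i$ with probability
$$m_i=p(1-p)^{i-1},\qquad\text{and}\qquad\sum_{i\ge1}m_i^2=\frac p{2-p}.$$
These masses can be balanced exactly.

**Lemma 4.1.** *For every integer $1\le j\le1/p$, the positive integers can be partitioned into $j$ classes, on each of which $\sum m_i=1/j$.*

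*Proof.* Pack $m_1,m_2,\dots$ in this order into $j$ bins of capacity $1/j$. Just before step $i$, the total free capacity is $(1-p)^{i-1}$. Some bin therefore has free capacity at least $(1-p)^{i-1}/j\ge m_i$, and we place $m_i$ there. The masses sum to one, so every bin is filled in the limit. □

**Proposition 4.2.** *Let the weights be nonnegative and let $0<p\le\frac12$. Suppose that a random set $S$ contains each node with probability $p$, and put $\theta_{uv}=\Pr(u,v\in S)/p$. For every integer $1\le j\le\min(k,1/p)$,*
$$mc_k\ge(1-\varepsilon)\sum_{uv\in E}w_{uv}(1-\theta_{uv}),\qquad \varepsilon=\min\Big\{(1-2p)^{k-1},\ \frac{(1-2p)^{k-j}}{1-p}\Big(\frac1j-\frac p{2-p}\Big)\Big\}.$$

*Proof.* Fix a map $\gamma$ from the positive integers to $[k]$. Let $S_1,S_2,\dots$ be independent copies of $S$. Give $v$ the colour $\gamma(i)$, where $i$ is the least index with $v\in S_i$. Put
$$b_i=\sum_{i'>i:\ \gamma(i')\ne\gamma(i)}p(1-p)^{i'-i-1}.$$
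Consider an edge $uv$ and write $\theta=\theta_{uv}$. For the edge to be cut, the first set $S_i$ that meets $\{u,v\}$ must contain exactly one endpoint. Given this, the other endpoint gets a different colour with probability $b_i$. Hence
$$\Pr(uv\text{ is cut})=2(1-\theta)p\sum_i\big(1-(2-\theta)p\big)^{i-1}b_i\ \ge\ 2(1-\theta)p\sum_i(1-2p)^{i-1}b_i.$$
Since $2p\sum_i(1-2p)^{i-1}=1$, the last expression equals $(1-\theta)(1-\varepsilon_\gamma)$, where
$$\varepsilon_\gamma=2\sum_{i<i':\ \gamma(i)=\gamma(i')}p^2(1-2p)^{i-1}(1-p)^{i'-i-1}.$$

The choice $\gamma(i)=\min(i,k)$ gives $\varepsilon_\gamma=(1-2p)^{k-1}$.

For the second choice, give each of the first $k-j$ indices its own colour. Colour the indices $k-j+i$, for $i\ge1$, with the remaining $j$ colours according to the class of $i$ in Lemma 4.1. From $1-2p\le(1-p)^2$ we get
$$p^2(1-2p)^{i-1}(1-p)^{i'-i-1}\le\frac{m_im_{i'}}{1-p}.$$
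The sum of $2m_im_{i'}$ over pairs $i<i'$ in a common class is $\frac1j-\frac p{2-p}$. Shifting the indices by $k-j$ contributes the factor $(1-2p)^{k-j}$, which gives the second bound. □

Taking $p=1/k$ and $j=k$ yields the guarantee.

**Theorem 4.3.** *For every $k\ge2$ and every graph with nonnegative weights,*
$$mc_k\ge\Big(1-\min\Big\{\frac1{2k-1},\Big(1-\frac2k\Big)^{k-1}\Big\}\Big)Z_k^{\rm bin}.$$

Table 1: Guarantees for nonnegative weights, truncated to three decimals

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $\alpha_k$ [7, 10] | 0.878 | 0.836 | 0.857 | 0.876 | 0.891 | 0.903 | 0.912 | 0.920 | 0.926 |
| Theorem 4.3 | 1 | 0.888 | 0.875 | 0.888 | 0.909 | 0.923 | 0.933 | 0.941 | 0.947 |

## 5. On the tightness of the guarantee

We now show that, asymptotically, no colouring of a Kneser graph does better than the rounding above. We first work in a product space.

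### 5.1. Colourings of a product space

Let $(z,z')$ be a random pair of vectors in $\{0,1\}^N$. The pairs $(z_i,z_i')$ are independent and take the values $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $p$, $p$, $1-2p$. A *randomized colouring* consists of functions $g_1,\dots,g_k:\{0,1\}^N\to[0,1]$ with sum one. Its collision probability is
$$U=\sum_c\mathbb E\,g_c(z)g_c(z').$$
For $\lambda>0$ and $x\ge 0$, let $\varphi_\lambda(x)=x^2-(x-\lambda)_+^2$. This function is convex and nondecreasing.

**Proposition 5.1.** *As $p\to0$ and $k\to\infty$, uniformly in $N$, in $\lambda>0$ and in the colouring,*
$$U\ge2\lambda-k\lambda^2-\sum_{i\ge1}\varphi_\lambda(m_i)-o(p).$$

*Proof.* Since $2\lambda-k\lambda^2\le1/k$, we may assume $U\le1/k$. Put $\rho=p/(1-p)$, $\mu_c=\mathbb Eg_c$ and
$$b_{ic}=\mathbb E[g_c\mid z_i=1]-\mathbb E[g_c\mid z_i=0].$$

*Step 1: reduction to first-order terms.* The functions $\xi_A=\prod_{i\in A}(z_i-p)/\sqrt{p(1-p)}$ form an orthonormal basis. The expectation $\mathbb E\,\xi_A(z)\xi_B(z')$ is $(-\rho)^{|A|}$ if $A=B$, and zero otherwise. The coefficient of $\xi_{\{i\}}$ in $g_c$ is $\sqrt{p(1-p)}\,b_{ic}$. Since $\mathbb Eg_c^2\le\mu_c$ and $\sum_c\mu_c=1$, we have
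$$U\ge\sum_c\mu_c^2-p^2\sum_{i,c}b_{ic}^2-\rho^3,\qquad p(1-p)\sum_ib_{ic}^2\le\mu_c.\tag{3}$$
The same expansion gives $U\ge\sum_c\mu_c^2-\rho$. Hence $\mu_c\le\eta^4$ for every $c$, where $\eta=(1/k+\rho)^{1/8}=o(1)$.

Let $I_c=\{i:b_{ic}>\eta\}$. As $b_{ic}\ge-\mu_c/(1-p)\ge-\eta$, we have $|b_{ic}|\le\eta$ for $i\notin I_c$.

*Step 2: small coefficients.* Let $Y_c=\sum_{i\notin I_c}b_{ic}(z_i-p)$ and $\sigma_c^2=\mathbb EY_c^2$. Then $\sigma_c^2=\mathbb E\,g_cY_c$ and $\sigma_c^2\le\mu_c$. Independence gives $\mathbb EY_c^4\le3\sigma_c^4+\eta^2\sigma_c^2\le4\eta^2\sigma_c^2$. By Hölder's inequality and $0\le g_c\le1$,
$$\sigma_c^8\le\mu_c^3\,\mathbb EY_c^4\le4\eta^2\mu_c^3\sigma_c^2 .$$
Thus $\sigma_c^2\le2\eta^{2/3}\mu_c$, and
$$p^2\sum_c\sum_{i\notin I_c}b_{ic}^2=\rho\sum_c\sigma_c^2=o(p).\tag{4}$$

*Step 3: large coefficients.* For $i\in I_c$, let $F_{ic}$ be the event that $i$ is the only index in $I_c$ with $z_i=1$. Put $x_{ic}=\mathbb E[g_c\mathbf 1_{F_{ic}}]$. By (3), $p|I_c|\le2\eta^2$. Therefore
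$$x_{ic}\ge p\big(\mathbb E[g_c\mid z_i=1]-p|I_c|\big)\ge p(b_{ic}-2\eta^2)\ge(1-2\eta)\,p\,b_{ic}.\tag{5}$$
For fixed $c$ the events $F_{ic}$ are disjoint, so $\sum_{i\in I_c}x_{ic}\le\mu_c$.

Let $J$ be any set of pairs $(i,c)$ with $i\in I_c$. The function $\sum_{(i,c)\in J}g_c\mathbf 1_{F_{ic}}$ is at most one. It vanishes unless $z_i=1$ for some index $i$ occurring in $J$. Hence
$$\sum_{(i,c)\in J}x_{ic}\le1-(1-p)^{|J|}=m_1+\dots+m_{|J|}.$$
(Inequalities of this type are familiar from Border's work on auctions [4].) So the $x_{ic}$ are weakly majorized by the $m_i$. By the Tomić–Weyl inequality [14], every convex nondecreasing $\varphi$ with $\varphi(0)=0$ satisfies
$$\sum_{c}\sum_{i\in I_c}\varphi(x_{ic})\le\sum_i\varphi(m_i).\tag{6}$$
In particular $\sum x_{ic}^2\le p$. Combining this with (3), (4) and (5) gives
$$U\ge\sum_c\Big(\mu_c^2-\sum_{i\in I_c}x_{ic}^2\Big)-o(p).\tag{7}$$

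*Step 4: balancing the colours.* We claim that $\sum_i(x_{ic}-\lambda)_+^2\le(\mu_c-\lambda)^2$. This is clear if no $x_{ic}$ exceeds $\lambda$. Otherwise it follows from $\sum_i(x_{ic}-\lambda)_+\le\mu_c-\lambda$. The claim can be rewritten as
$$\mu_c^2-\sum_{i\in I_c}x_{ic}^2\ge2\lambda\mu_c-\lambda^2-\sum_{i\in I_c}\varphi_\lambda(x_{ic}).$$
Summing over $c$ and applying (6) and (7) completes the proof. □

### 5.2. Kneser graphs and the fractional chromatic number

Let $u(f,k)$ be the supremum of $1-mc_k/w[V]$ over all graphs with fractional chromatic number at most $f$ and all nonnegative weights with $w[V]>0$.

**Theorem 5.2.** *Let $f,k\to\infty$.*

1. *If $f\ge k$, then $\displaystyle u(f,k)=\frac1k-\frac{1+o(1)}{2f}$.*
2. *If $k/f\to\beta\in[1,\infty)$, then $\displaystyle u(f,k)=\frac{e^{2-2\beta}+o(1)}{2f}$.*

*In both cases the lower bound is given by the Kneser graphs $K(\lfloor fm\rfloor,m)$ with unit weights and $m$ sufficiently large in terms of $f$ and $k$.*

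*Proof.* For the upper bounds, apply Proposition 4.2 to a random independent set, with $p=1/f$ and $j=\min(k,\lfloor f\rfloor)$. Here $\theta_{uv}=0$ on every edge. In the first case the second expression for $\varepsilon$ is $1/k-p/2+O(p/k+p^2)$. In the second case it is $(e^{2-2\beta}+o(1))p/2$.

For the lower bounds, put $N=\lfloor fm\rfloor$ and $p=1/(f-1)$. Fix a $k$-colouring of $K(N,m)$. If $z\in\{0,1\}^N$ has at least $m$ ones, let $g_c(z)$ be the proportion of $m$-subsets of its support that have colour $c$. Otherwise let $g_c(z)=1/k$.

Since $pN/m\to f/(f-1)>1$, both $z$ and $z'$ have at least $m$ ones with probability tending to one as $m\to\infty$. Conditional on this event, uniformly chosen $m$-subsets of their supports form a uniformly distributed edge of $K(N,m)$, by symmetry. For large $m$, the proportion of uncut edges is therefore at least $U-p^2$.

In the first case, apply Proposition 5.1 with $\lambda=1/k$ and use $\varphi_\lambda(x)\le x^2$. This gives
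$$U\ge\frac1k-\frac p{2-p}-o(p).$$

In the second case, take $\lambda=p\ell$ with $\ell=e^{1-\beta}$. Writing $a_i=(1-p)^{i-1}$, we have
$$\frac1p\sum_i\varphi_\lambda(m_i)=\sum_i(a_i-a_{i+1})\frac{\varphi_\ell(a_i)}{a_i}.$$
This is a Riemann sum of mesh $p$, and it converges to
$$\int_0^1\frac{\varphi_\ell(a)}a\,da=\frac{\ell^2}2+2\ell(1-\ell)+\ell^2\ln\ell.$$
Proposition 5.1 now gives $U/p\ge\ell^2(\frac32-\beta-\ln\ell)-o(1)=\frac12\ell^2-o(1)$. Since $pf\to1$, both lower bounds follow. □

For $K(km,m)$, the random independent set from Section 1 shows that $Z^{\rm bin}_k=|E|$. Together with Proposition 3.1 and Theorem 4.3, this gives the next result.

**Corollary 5.3.** *As $k\to\infty$, the infimum of $mc_k/Z_k^{\rm bin}$ over graphs with nonnegative, not all zero, weights is*
$$1-\frac{1+o(1)}{2k}.$$
*On $K(km,m)$ with $m$ sufficiently large, every choice of $Q$ and $r$ in Theorem 2.1 satisfies $mc_k\le\big(1-\frac{1+o(1)}{2k}\big)Sp(Q,r)$.*

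## 6. Weights of arbitrary sign

Many of the experiments in [2] use weights of both signs. In that setting we measure values above $R=(1-\frac1k)w[V]$, the expected weight of a uniformly random $k$-cut. The ratio can then be found exactly. Our tightness argument follows the approach of Alon et al. [1], in which a rounding that preserves all correlations up to one factor is forced to be linear.

**Theorem 6.1.** *For every $k\ge2$ and all real weights,*
$$mc_k-R\ge\frac1{k-1}\big(Z_k^{\rm bin}-R\big).$$
*For each $k$, no larger constant is valid for all weighted graphs.*

*Proof.* Let $S$ be optimal in (2). Give its nodes colour $k$, and colour the other nodes independently and uniformly from $[k-1]$. Two nodes $u,v$ get the same colour with probability
$$\frac{\theta_{uv}}k+\frac{1-2/k+\theta_{uv}/k}{k-1}=\frac1k+\frac{\theta_{uv}-1/k}{k-1}.$$
This proves the inequality.

Suppose now that it holds for all weighted graphs with a constant $\gamma>0$ in place of $1/(k-1)$. Put $p=1/k$ and $N=km$, and let $\Omega$ be the family of $m$-subsets of $[N]$. Consider the complete graph whose nodes are $T$ copies of each member of $\Omega$. The nodes containing a uniformly chosen element of $[N]$ form a feasible random set, with $\theta_{uv}=|u\cap v|/m$.

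The assumed inequality holds for all weights on this graph. By the separation theorem, there is a random $k$-colouring in which any two distinct nodes $u,v$ have the same colour with probability $p+\gamma(\theta_{uv}-p)$.

Let $p+q_c(v)$ be the proportion of copies of $v\in\Omega$ that have colour $c$. Let $T\to\infty$ and pass to a weakly convergent subsequence. We obtain random functions $q_c:\Omega\to[-p,1]$ with $\sum_cq_c=0$ such that, for all $u,v\in\Omega$,
$$\mathbb E\sum_cq_c(u)q_c(v)=\gamma(\theta_{uv}-p)=\frac\gamma m\sum_{i=1}^N(\mathbf 1_{i\in u}-p)(\mathbf 1_{i\in v}-p).\tag{8}$$
Almost surely, each $q_c$ lies in the range of the matrix on the right. Hence $q_c(v)=\sum_{i\in v}a_{ic}$ for unique numbers $a_{ic}$ with $\sum_ia_{ic}=0$. Uniqueness also gives $\sum_ca_{ic}=0$. Averaging (8) over $u=v$ yields
$$\gamma(1-p)=p(1-p)\frac N{N-1}\,\mathbb E\sum_{i,c}a_{ic}^2.\tag{9}$$

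We bound the last sum for each outcome, with $k$ fixed and $m\to\infty$. For given $c$, at least $m$ of the $a_{ic}$ are nonnegative or at least $m$ are nonpositive. Any $m$ of them have a sum in $[-1,1]$, so $\sum_i|a_{ic}|\le2k$. Let $I$ consist of the $\lfloor\sqrt m\rfloor$ indices with the largest values of $\sum_c|a_{ic}|$. Then $\sum_{i\notin I}\sum_ca_{ic}^2=o(1)$.

Let $P_c$ and $M_c$ be the sums over $i\in I$ of the positive and negative parts of $a_{ic}$. Average the inequality $q_c(v)\ge-p$ over all $v$ with $v\cap I=\{i\in I:a_{ic}<0\}$. Each index outside $I$ belongs to such a $v$ with probability $p+o(1)$, and $\sum_{i\notin I}a_{ic}=M_c-P_c$. We get $-M_c+p(M_c-P_c)\ge-p-o(1)$, that is,
$$P_c+(k-1)M_c\le1+o(1).$$
Since $\sum_cP_c=\sum_cM_c$, both sums are at most $1+o(1)$. Therefore
$$\sum_{i,c}a_{ic}^2\le\sum_c(P_c^2+M_c^2)+o(1)\le1+\frac1{k-1}+o(1).$$
Substituting in (9) gives $\gamma\le1/(k-1)$. □

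## 7. On the contribution of the distances

We now ask how much survives when the exact minimum is replaced by the spectral estimate (1). Let $M\succeq0$, let $H$ be a positive diagonal matrix, and put $\|y\|_H^2=\langle y,Hy\rangle$. For $t\ge0$, let $L_t$ be the span of the solutions of $M\nu=\mu H\nu$ with $\mu\le t$. Let $\delta(t)$ be the distance from $\{r,1\}^n$ to $L_t$ in this norm. Expanding $y\in\{r,1\}^n$ in an $H$-orthonormal eigenbasis gives
$$\langle y,My\rangle=\int_0^\infty\operatorname{dist}_H(y,L_t)^2\,dt\ge\int_0^\infty\delta(t)^2\,dt.\tag{10}$$

### 7.1. Euclidean distances

Call $Q$ *dual optimal* if it minimizes
$$\frac{k-1}k\Big(w[V]+\frac12\operatorname{tr}Q\Big)-\frac1k\sum_{u<v}Q_{uv}$$
subject to $W+Q\succeq0$ and $Q_{uv}\le0$ for $u\neq v$. This is the perturbation of [2, Section 4]. The minimum is $Z_k^{\rm FJ}$, and $(W+Q)X=0$ for every optimal primal solution $X$. With $M=W+Q$ and $H=I$,
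$$Sp(Q,1-k)=Z_k^{\rm FJ}-\frac1{2k}\int_0^\infty\delta(t)^2\,dt.$$

**Proposition 7.1.** *For every weighted graph $G$ and every $k\ge 2$, there are weighted graphs $G_T$ with the same values of $mc_k$ and $Z_k^{\rm FJ}$ as $G$, and dual optimal matrices $Q_T$, such that $Sp(Q_T,1-k)\to Z_k^{\rm FJ}$ as $T\to\infty$. If $G$ has nonnegative weights, so do the $G_T$.*

*Proof.* Let $X$ and $Q$ be optimal for $G$, and let $T\ge2$. Replace node $v\in[n]$ by $n_v=T^v$ copies. Between copies of distinct nodes $u,v$, use the entries $W_{uv}/(n_un_v)$ and $Q_{uv}/(n_un_v)$. Give each copy of $v$ the diagonal entry $Q_{vv}/n_v$, and set all other entries to zero.

Choosing one random copy of each node shows that $mc_k$ is unchanged. The quadratic form of $M_T=W_T+Q_T$ equals that of $W+Q$ at the vector of means over the copies, plus $\sum_vQ_{vv}\operatorname{Var}_v$, where $\operatorname{Var}_v$ is the variance over the copies of $v$. So $Q_T$ is dual feasible with value $Z_k^{\rm FJ}$. Repeating rows and columns of $X$ gives a primal solution with the same value, so $Q_T$ is dual optimal.

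Vectors with sum zero supported on the copies of $u$ are eigenvectors of $M_T$ with eigenvalue $Q_{uu}/n_u$. Given $t$, let $v$ be the largest index with $Q_{vv}/n_v>t$, or any index if there is none.

The numbers $y_u=(1-k)X_{uv}$ lie in $[1-k,1]$, and $y_v=1-k$. Repeated on the copies, they form a vector $y$ in the kernel of $M_T$. Choose a vector $x$ with entries in $\{1-k,1\}$ that equals $1-k$ on the copies of $v$ and has mean within $k/n_u$ of $y_u$ on the copies of each $u$. Then
$$x=y+e_0+\sum_{u\ne v}e_u .$$
Here $e_0$ is constant on the copies of each node and $\|e_0\|^2\le2k^2/T$. Each $e_u$ is supported on the copies of $u$, has sum zero, and satisfies $\|e_u\|^2\le k^2n_u$.

The vectors $y$ and $e_u$ for $u>v$ lie in $L_t$. Hence
$$\delta(t)^2\le\frac{2k^2}T\Big(1+\sum_vn_v\mathbf 1\{t<Q_{vv}/n_v\}\Big).$$
Also $\delta(t)=0$ for $t\ge\operatorname{tr}M_T=\operatorname{tr}Q$. Thus $\int_0^\infty\delta(t)^2dt\le4k^2\operatorname{tr}Q/T$, which tends to zero. □

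By [8], for $k=2$ and nonnegative weights this bound therefore has worst-case ratio exactly $\alpha_2$.

### 7.2. Guarantees for Max 2-Cut

The preceding construction uses very unequal degrees. For $k=2$, a weighted norm removes this weakness. Take $r=-1$ and a diagonal $Q$ with $M=W+Q\succeq0$. The cut defined by $x\in\{-1,1\}^n$ has weight $\frac12w[V]+\frac14\operatorname{tr}Q-\frac14\langle x,Mx\rangle$. By (10),
$$mc_2\le Sp_H(Q):=\frac12w[V]+\frac14\operatorname{tr}Q-\frac14\int_0^\infty\delta(t)^2\,dt,$$
and $Sp_I(Q)=Sp(Q,-1)$. Since the constraints $X_{uv}\ge-1$ are redundant, there is a diagonal dual optimal matrix $Q^*$.

**Theorem 7.2.** *Let $G$ have positive edge weights and no isolated nodes.*

1. *With $H=Q^*+\mathrm{Deg}$,*
$$Sp_H(Q^*)\le mc_2\Big(1+\ln\frac{Z_2^{\rm FJ}}{mc_2}\Big),\qquad\text{and hence}\qquad mc_2\ge0.885\,Sp_H(Q^*).$$
2. *If all weighted degrees are equal, then $mc_2\ge0.882\,Sp(Q^*,-1)$.*
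3. *If all weights are one and the maximum degree is $\Delta$, then*
$$|E|-Sp(\mathrm{Deg},-1)\ge\frac{|E|-mc_2}{2\Delta^2}.$$

*Proof.* Write $Z=Z_2^{\rm FJ}$. In each part, $x\in\{-1,1\}^n$ denotes a vector attaining $\delta(t)$.

1. The matrix $H-M$ is the Laplacian, so all generalized eigenvalues lie in $[0,1]$. Moreover $\|x\|_H^2=\operatorname{tr}H=4Z$. For $t<1$,
$$4mc_2\ge\langle x,(H-M)x\rangle\ge(1-t)\big(4Z-\delta(t)^2\big).$$
Therefore
$$Sp_H(Q^*)=\int_0^1\Big(Z-\frac{\delta(t)^2}4\Big)dt\le\int_0^1\min\Big\{Z,\frac{mc_2}{1-t}\Big\}dt=mc_2\Big(1+\ln\frac Z{mc_2}\Big).$$
Finally, $Z/mc_2\le1/\alpha_2$ and $1/(1-\ln\alpha_2)>0.885$.

2. Let $d$ be the common degree. From $MX=0$ we get $Q^*_{vv}=-\sum_uw_{uv}X_{uv}\le d$, so $M\preceq2dI$. Thus
$$4(Z-mc_2)\le\langle x,Mx\rangle\le tn+2d\,\delta(t)^2.$$
Integrating over $0\le t\le4(Z-mc_2)/n$ gives $Sp(Q^*,-1)\le Z-(Z-mc_2)^2/(dn)$. Now $dn=2w[V]\le4mc_2$. With $s=Z/mc_2-1\le0.1383$, we obtain $Sp(Q^*,-1)/mc_2\le1+s-s^2/4<1/0.882$.

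3. Here $0\preceq M\preceq2\Delta I$. Suppose that $x$ leaves $h$ edges uncut, of which $h_v$ meet $v$. Then $\langle x,Mx\rangle=4h$ and $(Mx)_v=2h_vx_v$. Since the $h_v$ are integers,
$$8h=4\sum_vh_v\le\|Mx\|^2\le4th+4\Delta^2\delta(t)^2.$$
So $\delta(t)^2\ge(2-t)(|E|-mc_2)/\Delta^2$ for $0\le t\le2$. Integrating proves the claim. □

The third statement has no analogue for the semidefinite bound. On an odd cycle, $|E|-mc_2=1$, whereas $|E|-Z_2^{\rm FJ}=O(1/n)$.

## 8. Conclusion

We have determined the worst-case accuracy of bounds for Max $k$-Cut that examine one class at a time. For nonnegative weights, the strongest such bound asymptotically halves the loss of the Frieze–Jerrum guarantee, and Kneser graphs prevent any further gain. For arbitrary weights, its ratio above the random cut is exactly $1/(k-1)$. For $k=2$ and nonnegative weights, weighted eigenspace distances already suffice to pass the Goemans–Williamson constant.

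Our guarantees for $k\ge3$ use exact minimization over two-valued vectors. We do not know whether the spectral estimate, with the best perturbation and norm, achieves a ratio $1-c/k$ for some absolute constant $c<1$. By Corollary 5.3, it cannot do so with $c<\frac12$.
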